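\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\BL}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cin}{c_{\mathrm{in}}}
\newcommand{\xin}{x_{\mathrm{in}}}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\Si}{Si}

\title{Time-Based Sampling in Shift-Invariant Spaces\\ with One Spike per Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An integrate-and-fire time-encoding machine (IF-TEM) behind a band-limiting front end is known to determine a shift-invariant (SI) signal when it fires strictly faster than the coefficient rate. We study the case in which the mean firing rate equals the coefficient rate. We assume finite-energy signals, an encoder input bounded below the bias, and an effective response that is bounded and non-zero almost everywhere on the band. No lower rate then recovers all signals. At the coefficient rate, all signals are recovered if the response passes an explicit integral test at zero frequency. The test is also necessary under a regularity condition that covers analytic responses and responses bounded away from zero. A second criterion characterizes the responses for which every spike train gives stable band-limited recovery. With the prefilter $|\omega|$ and bounded inputs, the filtered signal's encoding in the timestamps is bi-Lipschitz for a fixed time offset, with constants independent of the signal energy and with no small-amplitude assumption. Finally, for any $N$ generators satisfying the Riesz condition, a front end with $N$ channels gives perfect recovery at a mean rate of exactly $N$ spikes per period.
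\end{abstract}

\begin{IEEEkeywords}
Time encoding machine, integrate-and-fire, shift-invariant spaces, critical sampling, nonuniform sampling.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

A time-encoding machine converts an analog waveform into a sequence of event times. In the integrate-and-fire time-encoding machine (IF-TEM), a bias $b$ is added to the input, and a spike is emitted each time the integral of the sum grows by $\kappa\delta$~\cite{lazar2004,gontier2014}. Every spike has to be generated, timed and stored, so it is natural to ask how few are needed.

For a shift-invariant (SI) signal with one generator and period $T$, the benchmark is the coefficient rate $1/T$, at which a clocked sampler can operate. Gontier and Vetterli~\cite{gontier2014} inverted the IF-TEM on SI spaces under a bound on the longest inter-spike interval that depends on the generator. Naaman, Kvich and Eldar~\cite{naaman2026} removed that dependence by filtering the signal to $[-\pi/T,\pi/T]$. Their main result~\cite[Theorem~1]{naaman2026} gives perfect recovery when the filtered generator has a spectrum that is non-zero almost everywhere (a.e.) on this band, the encoder input is bounded by $c<b$, and $\kappa\delta/(b-c)<T$. In terms of the mean number of spikes per coefficient,
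\begin{equation}
 \rho=\frac{bT}{\kappa\delta},
 \label{eq:rho}
\end{equation}
the last condition is $\rho>b/(b-c)$. Density theorems for band-limited (BL) signals, used for spike trains in~\cite{lazar2008}, relax it to $\rho>1$. Neither argument reaches $\rho=1$.

At $\rho=1$, density does not decide the question. The signal chooses its own sampling set, and an input of negative area removes spikes that are never replaced. We show that the outcome is governed by the behavior near $\omega=0$ of the effective response $Q(\omega)$, which maps the coefficients to the encoder input. Throughout, $Q$ is bounded and non-zero a.e.\ on the band, the coefficients are square summable, and the encoder input is bounded by $c<b$.

Our first contribution is a sharp form of the main theorem of~\cite{naaman2026}. Recovery of all signals holds for $\rho>1$ and fails for $\rho<1$. For $\rho=1$ it holds if an explicit integral involving $Q$ diverges, and for regular $Q$ it holds only then (Theorem~\ref{thm:main}). When $Q$ is analytic, the criterion is simply $Q(0)=0$.

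The second contribution concerns stability at $\rho=1$. We characterize the responses for which every spike train allows stable BL recovery (Theorem~\ref{thm:stable}). For the prefilter $|\omega|$ we prove explicit bounds in terms of timestamp error, uniform over all inputs with a given amplitude bound (Theorem~\ref{thm:ramp}). A differentiator has the same magnitude response, but loses this uniformity above a fixed amplitude (Proposition~\ref{prop:diff}).

The third contribution treats $N$ generators and $N$ channels (Theorem~\ref{thm:multi}). One construction gives perfect recovery at the total rate $N/T$ for every set of generators satisfying the Riesz condition (Corollary~\ref{cor:riesz}).

Section~\ref{sec:background} sets up the model and states the classical results that we use. Section~\ref{sec:results} presents the theorems and compares them with earlier work, and Section~\ref{sec:conc} concludes. The proofs are in the Appendix.

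\section{Background and Problem Formulation}
\label{sec:background}

\emph{Notation.} Time is measured in periods, so $T=1$ and ``the band'' is $[-\pi,\pi]$. Signals and coefficients are real. The Fourier transform of a signal $y$ is $Y(\omega)=\int y(t)e^{-j\omega t}dt$, and that of an auxiliary function $G$ is $\widehat G$. For $a\in\ell^2$ we write $A(\omega)=\sum_n a[n]e^{-j\omega n}$. An unmarked norm is the $L^2$ or $\ell^2$ norm. The space $\BL$ consists of the real $L^2$ functions with spectrum in the band. The Hilbert transform $\tilde f$ corresponds to the multiplier $-j\operatorname{sgn}\omega$. The Poisson kernel $P_\tau(t)=\tau/(\pi(t^2+\tau^2))$ and the Fej\'er kernel $K_\epsilon$ have transforms $e^{-\tau|\omega|}$ and $(1-|\omega|/\epsilon)_+$. Both are nonnegative with unit integral. The letter $C$ denotes constants that may change from line to line.

\subsection{Integrate-and-Fire Time-Encoding Machine}

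Fix $0<c<b$ and $\kappa,\delta>0$, and put $\gamma=c/b$. A \emph{firing sequence} of an input $y\in\BL$ with $\|y\|_\infty\le c$ is an increasing sequence $\Lambda=\{t_n\}_{n\in\Z}$ such that
\begin{equation}
 \int_{t_n}^{t_{n+1}}y(t)\,dt=\kappa\delta-b\,(t_{n+1}-t_n),\qquad n\in\Z.
 \label{eq:tem}
\end{equation}
Each choice of $t_0$ gives one firing sequence, and its gaps lie between $\kappa\delta/(b+c)$ and $\kappa\delta/(b-c)$. Since $|\int_I y|\le|I|^{1/2}\|y\|$, every interval $I$ satisfies
\begin{equation}
 \#(\Lambda\cap I)=\rho|I|+O(1+|I|^{1/2}).
 \label{eq:count}
\end{equation}
Thus $\rho$ is the exact mean firing rate of every such input.

\subsection{Shift-Invariant Spaces and the Front End}

An SI signal with generators $h_1,\dots,h_N$ has the form
\begin{equation}
 x(t)=\sum_{l=1}^N\sum_{n\in\Z}a_l[n]\,h_l(t-n),\qquad a_l\in\ell^2.
 \label{eq:si}
\end{equation}
Let $\mathbf h_k(\omega)$ be the column vector with entries $H_l(\omega-2\pi k)$. The Riesz condition, assumed throughout, is
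\begin{equation}
 \alpha_0\mathbf I\preceq\mathbf M_{HH}(\omega):=\sum_{k\in\Z}\overline{\mathbf h_k(\omega)}\,\mathbf h_k(\omega)^{\mathsf T}\preceq\beta_0\mathbf I
 \label{eq:riesz}
\end{equation}
a.e., for some $0<\alpha_0\le\beta_0<\infty$.

We use the front ends of~\cite{naaman2026,kvich2024}. For $N=1$ they produce an encoder input $y$ with
\begin{equation}
 Y(\omega)=Q(\omega)A(\omega),
 \label{eq:Q}
\end{equation}
where $Q$ vanishes outside the band. A prefilter $S$ supported on the band gives $Q=SH$. If a periodic mixer with Fourier coefficients $c_k$ precedes it, then $Q(\omega)=S(\omega)\sum_kc_kH(\omega-2\pi k)$. We call $Q$ a \emph{response} if $Q(-\omega)=\overline{Q(\omega)}$ and $Q$ is bounded and non-zero a.e.\ on the band. Then $y\in\BL$ and $\|y\|_\infty\le\|y\|\le\|Q\|_\infty\|a\|$.

\subsection{Nonuniform Sampling of BL Signals}
\label{subsec:tools}

Let $\Lambda=\{t_n\}$ have gaps at least $d>0$, and write $\|G\|_\Lambda^2=\sum_n|G(t_n)|^2$. We call $\Lambda$ a \emph{uniqueness set} if no non-zero $G\in\BL$ vanishes on it, and a \emph{sampling set} if $\|G\|\le C\|G\|_\Lambda$ for all $G\in\BL$. We use the following classical results.

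\emph{Paley--Wiener}~\cite{young}. An entire function of exponential type at most $\pi$ that is real on $\R$ and square integrable on some horizontal line belongs to $\BL$.

\emph{Beurling}~\cite{seip}. The set $\Lambda$ is a sampling set if $\liminf_{\ell\to\infty}\inf_{|I|=\ell}\#(\Lambda\cap I)/\ell>1$.

\emph{Levinson}~\cite[Ch.~3]{young}. Let $\mathcal N(R)=\int_1^R\#(\Lambda\cap[-t,t])\,dt/t$. Then $\Lambda$ is a uniqueness set if
\begin{equation}
 \limsup_{R\to\infty}\bigl(\mathcal N(R)-2R+\tfrac12\log R\bigr)>-\infty.
 \label{eq:levinson}
\end{equation}

\emph{Kadec}~\cite[Ch.~1]{young}. If $|t_n-n+\theta|\le s<1/4$ for some $\theta$ and all $n$, then $\Lambda$ is a sampling set with a constant depending only on $s$.

\emph{Montgomery--Vaughan}~\cite{mv}. Every $G\in\BL$ satisfies $\|G\|_\Lambda^2\le(1+1/d)\|G\|^2$.

\emph{Fefferman--Stein}~\cite[Ch.~VI]{garnett}. Let $\|f\|_{\mathrm{BMO}}$ be the supremum over intervals of the mean absolute deviation of $f$ from its average. A real $f$ with $\|f\|_{\mathrm{BMO}}<\infty$ equals $\mathrm{const}+\tilde v_1+v_2$, where $v_1,v_2$ are real and $\|v_1\|_\infty+\|v_2\|_\infty\le C\|f\|_{\mathrm{BMO}}$ with $C$ absolute.

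\subsection{Problem Formulation}

A coefficient sequence is \emph{admissible} if its encoder input satisfies $\|y\|_\infty\le c$. The system has \emph{perfect recovery} if no two distinct admissible sequences share a firing sequence. A firing sequence is \emph{stable} if, for some $C$,
\begin{equation}
 \|g\|^2\le C\sum_n\Bigl|\int_{t_n}^{t_{n+1}}g(t)\,dt\Bigr|^2\quad\text{for all }g\in\BL.
 \label{eq:stable}
\end{equation}
This says that the BL stage of the decoder has finite noise gain. We ask for which $\rho$ and $Q$ these properties hold.

\section{Time-Based Sampling at the Coefficient Rate}
\label{sec:results}

We start with one generator and treat uniqueness, stability of each spike train, and stability that is uniform over signals, in that order. We then pass to several generators.

\subsection{Recovery and Uniqueness}

The integrator of the IF-TEM divides the spectrum by $j\omega$. The combined gain above the frequency $e^{-r}$ is measured by
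\begin{equation}
 V(r)=1+\int_{e^{-r}}^1\frac{|Q(\omega)|^2}{\omega^2}\,d\omega,\qquad r\ge0.
 \label{eq:V}
\end{equation}
Our criterion is
\begin{equation}
 \int_0^\infty\frac{r}{V(r)}\,dr=\infty.
 \label{eq:test}
\end{equation}
Its necessity needs a lower bound on the response.

\begin{definition}
A response $Q$ is \emph{regular} if it satisfies at least one of the following conditions.

(R1) $|Q(\omega)|\ge\alpha|\omega|$ a.e.\ on the band, for some $\alpha>0$.

(R2) $|Q|\ge|\Pi|$ a.e.\ on the band for some non-zero polynomial $\Pi$, and the ratio of the essential supremum to the essential infimum of $|Q|$ on $[\omega,2\omega]$ stays bounded as $\omega\downarrow0$.
\end{definition}

Responses bounded away from zero satisfy (R1). Responses that are real analytic on the closed band satisfy (R2), whether or not they have zeros.

\begin{theorem}
\label{thm:main}
Let $Q$ be a response, and let the input \eqref{eq:Q} be encoded by an IF-TEM with $0<c<b$.
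\begin{enumerate}
\item[(i)] If $\rho>1$, perfect recovery holds.
\item[(ii)] If $\rho<1$, perfect recovery fails.
\item[(iii)] If $\rho=1$ and \eqref{eq:test} holds, perfect recovery holds.
\item[(iv)] If $\rho=1$, $Q$ is regular and \eqref{eq:test} fails, perfect recovery fails.
\end{enumerate}
In (ii) and (iv), the two coefficient sequences that share a firing sequence can be taken arbitrarily small in $\ell^2$.
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

Part (i) follows directly from Beurling's theorem and part (ii) is elementary. The new content is in (iii) and (iv). For regular responses the theorem decides every choice of $(b,\kappa,\delta)$, and the answer does not involve $c$.

In cases (i) and (iii) the proof shows that $y$ is the only element of $\BL$ with the integrals \eqref{eq:tem}. The projection algorithm of Thao and Rzepka converges to the minimum-norm element of $\BL$ with those integrals~\cite[Prop.~3.3]{thao}, and hence to $y$. The coefficients follow from $A=Y/Q$.

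Three examples illustrate the test.
\begin{itemize}
\item If $Q$ is analytic on the closed band, \eqref{eq:test} holds exactly when $Q(0)=0$. A sinc or B-spline generator followed by the ideal low-pass filter therefore fails at $\rho=1$, however large the bias is.
\item Multiplying any response by $|\omega|$ or $j\omega$ makes $V$ bounded. Every generator covered by~\cite[Theorem~1]{naaman2026} is thus recovered at $\rho=1$ after a change of prefilter.
\item Suppose $|Q(\omega)|$ is comparable to $|\omega|^s\log^\lambda(1/|\omega|)$ near zero, with $s>0$. Then \eqref{eq:test} holds exactly when $s>1/2$, or $s=1/2$ and $\lambda\le1/2$.
\end{itemize}

\begin{remark}
\label{rem:edge}
Regularity cannot be omitted from (iv). The response $Q(\omega)=\exp(-1/(\pi-|\omega|))$ fails \eqref{eq:test}, but its decay at the band edge gives perfect recovery at $\rho=1$. This is verified in the Appendix.
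\end{remark}

\subsection{Stability Analysis}

Stability of the BL stage has its own threshold, and its characterization needs no regularity.

\begin{theorem}
\label{thm:stable}
Let $Q$ be a response, $0<c<b$ and $\rho=1$. Every firing sequence of every admissible signal is stable if and only if
\begin{equation}
 \sup_{\epsilon>0}\ \frac1{\epsilon^2}\int_0^\epsilon|Q(\omega)|^2\,d\omega<\infty.
 \label{eq:carleson}
\end{equation}
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

In the third example above, \eqref{eq:carleson} holds exactly when $s>1/2$, or $s=1/2$ and $\lambda\le0$. For $s=1/2$ and $0<\lambda\le1/2$, every signal is determined by its spikes although some spike trains are unstable.

Theorem~\ref{thm:stable} leaves two issues open. The constant in \eqref{eq:stable} may depend on the signal, and \eqref{eq:carleson} makes the correction filter $1/Q$ unbounded. We address both by choosing the phase of the prefilter and by decoding from the timestamps instead of their differences.

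\subsection{Uniform Stability with a Ramp Filter}

The \emph{ramp filter} is
\begin{equation}
 S(\omega)=\frac{|\omega|}{\pi}\,\mathbf 1_{[-\pi,\pi]}(\omega).
 \label{eq:ramp}
\end{equation}
Let $\xin\in L^2$ be its input, which may be the SI signal or the output of a mixer. Let $y$ be its output, and let $u\in\BL$ be the ideal low-pass part of $\xin$. Then $y=\tilde u'/\pi$, and $\tilde u$ vanishes at infinity. For $\rho=1$, \eqref{eq:tem} says that $t_n-n+\tilde u(t_n)/(\pi b)$ does not depend on $n$. Hence
\begin{equation}
 \tilde u(t_n)=\pi b\,(n-\theta-t_n),\qquad\theta=\lim_{|n|\to\infty}(n-t_n).
 \label{eq:samples}
\end{equation}
The offset $\theta$ and the samples of $\tilde u$ are thus read from the spikes.

\begin{theorem}
\label{thm:ramp}
Let $\rho=1$, and let $\Lambda=\{t_n\}$ be a firing sequence of the output $y$ of \eqref{eq:ramp}. Assume $\|y\|_\infty\le c<b$ and $\|\xin\|_\infty\le\cin<\infty$, and set $\Gamma=(b+\cin)/(b-c)$.

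(i) Every $G\in\BL$ satisfies
\begin{equation}
 e^{-16\Gamma}\|G\|\le\|G\|_\Lambda\le\sqrt3\,\|G\|.
 \label{eq:frame}
\end{equation}

(ii) Starting from $G_0=0$, the iteration
\[
 G_{l+1}(t)=G_l(t)+\frac13\sum_n\bigl(\tilde u(t_n)-G_l(t_n)\bigr)\frac{\sin\pi(t-t_n)}{\pi(t-t_n)}
\]
satisfies $\|G_l-\tilde u\|\le(1-e^{-32\Gamma}/3)^l\,\|u\|$.

(iii) Let a second $L^2$ input have low-pass part $u^*$, ramp output bounded by $c$, and a firing sequence $\{t_n^*\}$ with the same offset $\theta$. Then
\begin{equation}
 \frac{\pi(b-c)}{\sqrt3}\|t-t^*\|\le\|u-u^*\|\le2\pi b\,e^{16\Gamma}\|t-t^*\|.
 \label{eq:bilip}
\end{equation}
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

The offsets agree automatically when $\|t-t^*\|<\infty$, so the right inequality in \eqref{eq:bilip} needs no assumption on them. Suppose that $\xin=x$ and $|H|^2\ge\alpha_{\mathrm b}>0$ on the band, as in~\cite[Proposition~1]{naaman2026} with the ideal low-pass filter. Then
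\begin{equation}
 \|a-a^*\|\le\frac{2\pi b\,e^{16\Gamma}}{\sqrt{\alpha_{\mathrm b}}}\,\|t-t^*\|.
 \label{eq:coef}
\end{equation}
If the recorded times have $\ell^2$ error at most $\varepsilon$, any admissible $a^*$ that fits the record to within $\varepsilon$ satisfies \eqref{eq:coef} with $2\varepsilon$ in place of $\|t-t^*\|$.

The constants are not optimized. They are, however, independent of the energy and duration of the signal, and finite for every $\cin$ and every $c<b$. The firing times may drift arbitrarily far from the grid $\Z-\theta$ within this class, because a bound on $u$ does not bound $\tilde u$. The next result shows that the phase of \eqref{eq:ramp} matters.

\begin{proposition}
\label{prop:diff}
Let $\rho=1$, $0<c<b$ and $y=x'/\pi$. Consider all $x\in\BL$ with $\|x\|_\infty\le\cin$ and $\|y\|_\infty\le c$. Their firing sequences are sampling sets with a common constant if $\cin<\pi b/4$. They have no common constant if $\cin>\pi b/4$.
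\end{proposition}

\begin{proof}
See the Appendix.
\end{proof}

\subsection{Extension to Multiple Generators}

Consider $N$ generators and $N$ channels, each with its own front end and threshold $\delta_i$, and put $\rho_i=b/(\kappa\delta_i)$. As in~\cite{naaman2026}, the encoder inputs are BL and satisfy
\begin{equation}
 \mathbf Y(\omega)=\mathbf M(\omega)\mathbf A(\omega),\qquad|\omega|\le\pi,
 \label{eq:M}
\end{equation}
where $\mathbf M$ is $N\times N$ and $\mathbf M(-\omega)=\overline{\mathbf M(\omega)}$. A signal is admissible if every encoder input is bounded by $c<b$. Perfect recovery means that no two distinct admissible signals share firing sequences in all channels. Let $Q_i(\omega)$ be the Euclidean norm of row $i$ of $\mathbf M(\omega)$, and let $\sigma_{\min}(\omega)$ be its smallest singular value.

\begin{theorem}
\label{thm:multi}
Let $\mathbf M$ be bounded and invertible a.e.\ on the band. Perfect recovery holds if

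(a) $\rho_i\ge1$ for every $i$, and

(b) $Q_i$ satisfies \eqref{eq:test} whenever $\rho_i=1$.

\noindent Condition (a) is necessary. Condition (b) is necessary if $\sigma_{\min}(\omega)\ge\alpha|\omega|$ a.e.\ on the band for some $\alpha>0$.
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

The matched front end of~\cite[Corollary~1]{naaman2026} uses finitely many mixer harmonics and assumes that the truncated Riesz sum is bounded below. Giving every harmonic a positive weight removes this assumption from the uniqueness statement.

\begin{cor}[Riesz generators]
\label{cor:riesz}
Let $h_1,\dots,h_N$ satisfy \eqref{eq:riesz}. In channel $i$ apply the matched filter $h_i(-t)$, the mixer $p(t)=\sum_k2^{-|k|}e^{j2\pi kt}$, the ramp filter \eqref{eq:ramp}, and an IF-TEM with $\rho_i=1$. Then perfect recovery holds, at a total mean rate of exactly $N$ spikes per period.

Suppose also that all $H_l$ and $\mathbf M_{HH}$ are continuous. Then there is $\sigma>0$, depending only on the generators, such that
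\[
 \sum_{l=1}^N\|a_l-a_l^*\|^2\le\Bigl(\frac{2\pi b\,e^{16\Gamma}}{\sigma}\Bigr)^2\sum_{i=1}^N\|t^{(i)}-t^{*(i)}\|^2
\]
for any two admissible signals whose mixer outputs are bounded by $\cin$. Here $\Gamma$ is as in Theorem~\ref{thm:ramp}.
\end{cor}

\begin{proof}
See the Appendix.
\end{proof}

\subsection{Relation to Earlier Work}

The architecture and the reductions \eqref{eq:Q} and \eqref{eq:M} are those of~\cite{naaman2026}, which builds on~\cite{kvich2024}. What we change is the analysis of the encoder. The guarantees of~\cite{lazar2004,gontier2014,naaman2026} bound the longest gap, while~\cite{lazar2008} assumes a spike density above the Nyquist rate. Thao and Rzepka~\cite{thao} showed that the gap condition is unnecessary, using a two-periodic sequence of density one, and described the exact condition for uniqueness as a difficult question. We do not answer it for arbitrary sequences. Theorem~\ref{thm:main} concerns all the sequences that an IF-TEM produces behind a given front end.

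Recovery without oversampling is known for crossings with an external sinusoid~\cite{bardavid,boche}, where the reference confines each event to a fixed time slot. The IF-TEM has no such slots. A differentiator followed by an IF-TEM is the delta-ramp encoder of~\cite{martinez}, in which ``ramp'' refers to time and not to frequency. Proposition~\ref{prop:diff} applies to that encoder, and its positive half is Kadec's theorem. Conditions of Kadec type are used for threshold crossings in~\cite{qiu}. The Hilbert transform also appears in Logan's click modulation~\cite{logan}, which represents a BL signal by event times through a different, nonlinear encoder.

Several of our tools are classical. Lemma~\ref{lem:hs} is a quantitative version of the Helson--Szeg\H{o} condition in the work of Hru\v{s}\v{c}\"ev, Nikol'skii and Pavlov~\cite{hnp}. Applying the constant $1/4$ to averaged displacements is Avdonin's idea~\cite{avdonin}. The BMO estimate in Theorem~\ref{thm:stable} follows Fefferman's Fourier criterion, see~\cite{sledd}. The integral \eqref{eq:test} has the form of the volume-growth test for recurrence~\cite{grigoryan}, and Lemma~\ref{lem:test} rests on Hardy's inequality. To our knowledge, the criteria \eqref{eq:test} and \eqref{eq:carleson} for time encoding and the uniform bound for the ramp filter are new.

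\section{Conclusion}
\label{sec:conc}

Behind a suitable band-limiting front end, one spike per coefficient determines every admissible SI signal, and no lower rate does. For regular responses, an integral test at zero frequency identifies the suitable front ends exactly. A ramp filter gives, in addition, error bounds that are uniform over inputs of bounded amplitude.

The analysis assumes ideal filters, an infinite record and the exact relation $\kappa\delta=bT$. The coefficient bounds refer to errors in the timestamps and do not cover interval errors that accumulate. Finding the best constant in \eqref{eq:frame} remains open.

\appendix[Proofs]

\subsection{From Firing Times to Point Samples}

\begin{lemma}
\label{lem:reduce}
Let $\Lambda$ be a firing sequence of $y$, at any rate.

(a) A function $g\in\BL$ has zero integral over every $[t_n,t_{n+1}]$ if and only if $g=G'$ for some $G\in\BL$ vanishing on $\Lambda$.

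(b) $\Lambda$ is stable if and only if it is a sampling set.
\end{lemma}

\begin{proof}
The gaps are bounded above and below. Applying the fundamental theorem of calculus on each gap gives, for locally absolutely continuous $f$,
\begin{equation}
 \|f\|\le C(\|f\|_\Lambda+\|f'\|),\quad\|f\|_\Lambda\le C(\|f\|+\|f'\|).
 \label{eq:poincare}
\end{equation}

(a) If the integrals vanish, $G(t)=\int_{t_0}^tg$ vanishes on $\Lambda$. It lies in $L^2$ by \eqref{eq:poincare}, and $j\omega\widehat G=\widehat g$ shows that $G\in\BL$. The converse is immediate.

(b) If $\Lambda$ is stable, \eqref{eq:stable} with $g=G'$ gives $\|G'\|\le C\|G\|_\Lambda$, and \eqref{eq:poincare} shows that $\Lambda$ is a sampling set.

Conversely, let $\Lambda$ be a sampling set. Both sides of \eqref{eq:stable} are continuous on $\BL$, so by density we may take $g=G'$ with $G\in\BL$. Let $f$ be the piecewise linear interpolant of $G$ on $\Lambda$. Then $f\in L^2$, and $\|f'\|^2$ is comparable to the sum in \eqref{eq:stable}. Let $f_0\in\BL$ be the ideal low-pass part of $f$. The spectrum of $f-f_0$ lies outside the band, so $\pi\|f-f_0\|\le\|(f-f_0)'\|\le\|f'\|$. By \eqref{eq:poincare},
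\[
 \|G-f_0\|\le C\|G-f_0\|_\Lambda=C\|f-f_0\|_\Lambda\le C\|f'\|.
\]
Hence $\|g\|\le\pi\|G-f_0\|+\|f_0'\|\le C\|f'\|$.
\end{proof}

Part (a) has two consequences. First, perfect recovery holds if every firing sequence is a uniqueness set, because $y$ determines $A=Y/Q$. Second, suppose that $\|y\|_\infty<c$ and that some $G$ satisfies
\begin{equation}
 G\in\BL\setminus\{0\},\quad G|_\Lambda=0,\quad\omega\widehat G/Q\in L^2(-\pi,\pi).
 \label{eq:ghost}
\end{equation}
For small $\varepsilon\ne0$, the spectra $A$ and $A+\varepsilon j\omega\widehat G/Q$ then define distinct real admissible sequences with the common firing sequence $\Lambda$.

When $\rho=1$, there is a primitive $F$ of $y/b$ such that
\begin{equation}
 \phi(t):=t+F(t)\quad\text{satisfies}\quad\phi(t_n)=n.
 \label{eq:phase}
\end{equation}
Here $1-\gamma\le\phi'\le1+\gamma$, all gaps exceed $1/2$, and $F(t)=o(|t|^{1/2})$ at infinity because $y\in L^2$. With $\{\phi\}$ the fractional part of $\phi$, put
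\[
 \zeta=\tfrac12-\{\phi\},\qquad Z=\tfrac12\{\phi\}(1-\{\phi\}).
\]
The function $Z$ is Lipschitz with values in $[0,1/8]$, and
\begin{equation}
 \lfloor\phi(t)\rfloor=t+F(t)+\zeta(t)-\tfrac12,\qquad Z'=\zeta\phi'\ \text{a.e.}
 \label{eq:floor}
\end{equation}

\begin{lemma}
\label{lem:saw}
If $\rho=1$, then $\zeta=w_1'+w_2$, where $w_1$ is bounded and Lipschitz and $w_2\in L^2$. Consequently, for $1<R\le\infty$ and smooth $k$,
\begin{equation}
 \Bigl|\int_1^R\zeta(\pm t)k(t)\,dt\Bigr|\le C\bigl(\|k\|_\infty+\|k'\|_1+\|k\|\bigr),
 \label{eq:saw}
\end{equation}
with norms taken on $(1,R)$ and $C$ independent of $k$ and $R$.
\end{lemma}

\begin{proof}
Take $w_1=Z/\phi'$ and $w_2=Z\phi''/\phi'^2$, and note that $\phi''=y'/b\in L^2\cap L^\infty$. For \eqref{eq:saw}, integrate the first term by parts and apply Cauchy--Schwarz to the second.
\end{proof}

\subsection{Inputs That Remove Spikes}

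A \emph{profile} is a function $m\ge0$ on $(0,1)$ with
\[
 \|m\|_Q^2:=\int_0^1\frac{\omega^2m(\omega)^2}{|Q(\omega)|^2}\,d\omega<\infty.
\]
We write $\mu(r)=\int_{e^{-r}}^1m(\omega)\,d\omega$.

\begin{lemma}
\label{lem:test}
If \eqref{eq:test} holds, every profile has $\liminf_{r\to\infty}\mu(r)/r=0$. If \eqref{eq:test} fails, some profile has $\mu(r)/r\to\infty$.
\end{lemma}

\begin{proof}
Write $m(\omega)=f(r)|Q(\omega)|^2/\omega^2$ with $\omega=e^{-r}$. Then
\[
 \mu(r)=\int_0^rf\,dV,\qquad\|m\|_Q^2=\int_0^\infty f^2\,dV.
\]
Integration by parts gives $\int_0^R\mu^2V^{-2}dV\le2\int_0^R\mu fV^{-1}dV$. By Cauchy--Schwarz,
\[
 \int_0^\infty\mu^2V^{-2}\,dV\le4\|m\|_Q^2.
\]
Suppose $\liminf\mu(r)/r>0$. Then $V(r)\to\infty$, because $\mu^2\le\|m\|_Q^2V$. Thus $1/V(r)=\int_r^\infty V^{-2}dV$, and Tonelli's theorem gives
\[
 2\int_0^\infty\frac{r\,dr}{V(r)}=\int_0^\infty r^2V^{-2}\,dV<\infty.
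\]
This proves the first claim.

If \eqref{eq:test} fails, take $f(r)=\int_r^\infty ds/V(s)$, so that $\int_0^\infty f\,dr=\int_0^\infty r\,dr/V<\infty$. Since $V$ increases,
\[
 f(R)^2=2\int_R^\infty\frac fV\,dr\le\frac2{V(R)}\int_R^\infty f\,dr.
\]
Integration by parts now yields
\begin{gather*}
 \int_0^Rf^2dV\le f(R)^2V(R)+2\int_0^Rf\,dr\le2\int_0^\infty f\,dr,\\
 \mu(r)=f(r)V(r)-f(0)+r\ge r-f(0).
\end{gather*}
So $f$ defines a profile $m$. Choose $\epsilon_i\downarrow0$ such that $m_i=m\mathbf 1_{(0,\epsilon_i)}$ has norm at most $2^{-i}$. Each $m_i$ has mass at least $r-O(1)$ on $(e^{-r},1)$. Hence $\sum_im_i$ is the required profile.
\end{proof}

To a profile we associate the functions
\begin{equation}
\begin{aligned}
 y_m(t)&=-b\int_0^1\omega m(\omega)\cos\omega t\,d\omega,\\
 \psi(t)&=\pi\int_0^1m(\omega)(1-\cos\omega t)\,d\omega\ \ge0.
\end{aligned}
 \label{eq:ym}
\end{equation}
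The spectrum of $y_m$ is $-\pi b|\omega|m(|\omega|)$. It has the form \eqref{eq:Q} with $\|a\|=\sqrt\pi\,b\|m\|_Q$. If $\|m\|_Q$ is small, then $\int_0^1\omega m\,d\omega<\gamma$, and so $\|y_m\|_\infty<c$.

For $\rho=1$ we choose the firing sequence $\Lambda_m$ given by \eqref{eq:phase} with
\[
 F(t)=\tfrac12-\int_0^1m(\omega)\sin\omega t\,d\omega.
\]
Since $\phi(-t)=1-\phi(t)$, we have $\Lambda_m=\{\pm t_n\}_{n\ge1}$ with $t_1>0$.

\begin{lemma}
\label{lem:product}
Let $\rho=1$, and let $m$ be a profile with $\int_0^1\omega m\,d\omega<\gamma$. Then $E(z)=\prod_{n\ge1}(1-z^2/t_n^2)$ has exponential type at most $\pi$, and
\begin{equation}
 C^{-1}e^{-\psi(\xi)}\le|E(\xi+j)|\le Ce^{-\psi(\xi)},\qquad\xi\in\R.
 \label{eq:product}
\end{equation}
\end{lemma}

\begin{proof}
The bound on the type follows from $t_n/n\to1$ and $|E(z)|\le\prod(1+|z|^2/t_n^2)$. For $\Imag z>0$ put
\[
 k_z(t)=\frac2t-\frac1{t-z}-\frac1{t+z}=\frac{2z^2}{t(z^2-t^2)}.
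\]
The function $\lfloor\phi(t)\rfloor$ counts the zeros of $E$ in $(0,t]$. Integration by parts gives
\[
 \log|E(z)|=\Real\int_0^\infty\lfloor\phi(t)\rfloor\,k_z(t)\,dt,
\]
and by \eqref{eq:floor}, $\lfloor\phi(t)\rfloor=t-\int_0^1m(\omega)\sin\omega t\,d\omega+\zeta(t)$. The residue theorem gives, for $\omega>0$,
\[
 \int_0^\infty tk_z\,dt=-j\pi z,\quad\int_0^\infty\sin(\omega t)k_z\,dt=\pi(1-e^{j\omega z}).
\]
Fubini's theorem applies because $|\sin\omega t|\le\omega t$. For $z=\xi+j$ we obtain
\begin{multline*}
 \log|E(z)|=\pi-\pi\int_0^1m(\omega)(1-e^{-\omega}\cos\omega\xi)\,d\omega\\
 +\Real\int_0^\infty\zeta k_z\,dt.
\end{multline*}
The middle term differs from $-\psi(\xi)$ by at most $\pi\gamma$. The last term is bounded uniformly in $\xi$. Indeed, on $(0,1)$ we have $|\zeta(t)|\le2t$ and $|k_z(t)|\le2/t+2$. On $(1,\infty)$ the three norms of $k_z$ in \eqref{eq:saw} are bounded independently of $\xi$.
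\end{proof}

\subsection{Uniqueness}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) By \eqref{eq:count} and Beurling's theorem, every firing sequence is a sampling set, and hence a uniqueness set.

(ii) The zero input has the firing sequence $\rho^{-1}\Z$. Define a non-zero real function $v$ by
\[
 \widehat v(\omega)=\min\{|Q(\pi\rho+\omega)|,|Q(\pi\rho-\omega)|\}
\]
for $|\omega|\le\pi(1-\rho)$, and $\widehat v=0$ elsewhere. Then $G(t)=v(t)\sin\pi\rho t$ lies in $\BL$ and vanishes on $\rho^{-1}\Z$. Since $|Q|$ is even, $|\widehat G|\le|Q|$. Thus \eqref{eq:ghost} holds.

(iii) Let $\Lambda$ be a firing sequence of an admissible signal. For a.e.\ $t>0$, \eqref{eq:floor} gives
\[
 \#(\Lambda\cap[-t,t])=2t+\frac1b\int_{-t}^ty+\zeta(t)-\zeta(-t).
\]
Apply \eqref{eq:saw} with $k(t)=1/t$, and express $y$ by Fourier inversion. With $\Si(s)=\int_0^s\sin t\,dt/t$, this gives
\[
 \mathcal N(R)=2R+\frac2{\pi b}\int_0^\pi\Real Y(\omega)\frac{\Si(R\omega)}{\omega}\,d\omega+O(1).
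\]
We have $0\le\Si(s)\le\min(s,2)$ for $s\ge0$. The range $\omega>1$ contributes $O(1)$. So does the range $\omega<R^{-2}$, since $R\int_0^{R^{-2}}|Y|\le\|Y\|$. The function $m=|Y|/\omega$ is a profile, because $\|m\|_Q^2=\int_0^1|A|^2$. For $R=e^{r/2}$ we conclude that
\[
 \mathcal N(R)-2R+\tfrac12\log R\ge\frac r4-\frac4{\pi b}\mu(r)-O(1).
\]
By Lemma~\ref{lem:test}, the right side is unbounded above. So \eqref{eq:levinson} holds and $\Lambda$ is a uniqueness set.

(iv) Lemma~\ref{lem:test} gives a profile with $\mu(r)/r\to\infty$. This property survives multiplication by a positive constant and restriction to any interval $(0,\epsilon)$. We may therefore take $\|m\|_Q$ as small as we wish. It remains to verify \eqref{eq:ghost} for $\Lambda_m$.

\emph{Case (R1).} For an integer $k\ge0$, we have $\psi\ge\pi(\mu(k)-g_k)$, where
\[
 g_k(\xi)=\int_{e^{-k}}^1m(\omega)\cos\omega\xi\,d\omega.
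\]
Since $Q$ is bounded, Plancherel's theorem gives $\|g_k\|^2=\pi\int_{e^{-k}}^1m^2\le Ce^{2k}$. By Chebyshev's inequality, the set
\[
 X_k=\{\xi:\psi(\xi)<\pi(\mu(k)-1)\}
\]
has measure at most $Ce^{2k}$. These sets increase from $X_0=\emptyset$ to $\R$. Summing over the sets $X_{k+1}\setminus X_k$ gives
\[
 \int_\R e^{-2\psi}\le C\sum_{k\ge0}e^{2k-2\pi\mu(k)}<\infty.
\]
By Lemma~\ref{lem:product} and the Paley--Wiener theorem, $E\in\BL$. Under (R1) the ratio $\omega/Q$ is bounded, so $G=E$ satisfies \eqref{eq:ghost}.

\emph{Case (R2).} Let $J_i=(e^{-i-1},e^{-i})$. For large $i$, the weight $\omega^2/|Q|^2$ varies on $J_i$ by at most a fixed factor. Restrict $m$ to these intervals and replace it on each by its average. The averaging leaves $\mu(k)$ unchanged for integer $k$ and increases $\|m\|_Q$ by at most a fixed factor.

If $|\xi|\ge7e^k$ and $i<k$, the mean of $\cos\omega\xi$ over $J_i$ is at most $2/(|J_i||\xi|)\le1/2$. Hence $\psi(\xi)\ge\pi\mu(k)/2$ for $|\xi|\ge7e^k$, and so $\psi(\xi)/\log|\xi|\to\infty$.

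By Lemma~\ref{lem:product}, $\Pi_1E\in\BL$ for every real polynomial $\Pi_1$. In particular, the Fourier transform of each $\Pi_1E$ is infinitely differentiable on $\R$. Require it to vanish at the real zeros of $\Pi$, with their multiplicities. These are finitely many real linear conditions on $\Pi_1$, so they have a non-zero solution. For $G=\Pi_1E$, the ratio $\widehat G/\Pi$ is then bounded on the band, and \eqref{eq:ghost} follows.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:edge}]
Suppose two distinct admissible signals share $\Lambda$. By Lemma~\ref{lem:reduce}, some $G$ satisfies \eqref{eq:ghost}. Since $Q$ is bounded below near zero, $\widehat G/Q\in L^2$. Fourier inversion gives
\[
 |G(z)|\le C\sup_{|\omega|<\pi}Q(\omega)e^{|\omega\Imag z|}\le Ce^{\pi|\Imag z|-2|\Imag z|^{1/2}}.
\]
Jensen's formula then yields $\mathcal N(R)\le2R-\sqrt R+O(1)$. But \eqref{eq:floor} and $F(t)=o(|t|^{1/2})$ give $\mathcal N(R)=2R+o(\sqrt R)$, a contradiction.
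\end{proof}

\subsection{Stability}

\begin{lemma}
\label{lem:hs}
Let $\Lambda$ be a firing sequence with $\rho=1$, and let $\tau\ge1$. Suppose that
\begin{equation}
 2\pi P_\tau*(F+\zeta)=\mathrm{const}+\tilde v_1+v_2,
 \label{eq:hs}
\end{equation}
where $v_1,v_2$ are real and bounded and $\|v_2\|_\infty<\pi/2$. Then every $G\in\BL$ satisfies
\[
 \|G\|\le\frac{\exp(3\pi\tau+2\|v_1\|_\infty)}{\cos\|v_2\|_\infty}\,\|G\|_\Lambda.
\]
\end{lemma}

\begin{proof}
Let $B$ be the Blaschke product in the upper half-plane with zeros $z_n=t_n+j\tau$. On $\R$, its argument has derivative $2\pi\sum_nP_\tau(t-t_n)$. By \eqref{eq:floor}, this equals $2\pi+2\pi(P_\tau*(F+\zeta))'$. The convolution converges because $F(t)=o(|t|^{1/2})$. After multiplying $B$ by a unimodular constant, we therefore have
\[
 B(t)=\exp\bigl(j(2\pi t+\tilde v_1(t)+v_2(t))\bigr)\quad\text{a.e.}
\]
Let $W$ be the bounded outer function with boundary values $\exp(v_1+j\tilde v_1)$. The functions
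\[
 f(z)=e^{j\pi z}G(z-j\tau),\quad g(z)=e^{j\pi z}G(z+j\tau)W(z)
\]
belong to the Hardy space $\mathcal H^2$ of the upper half-plane. Since $G$ is real on $\R$, on that line $fg/B=|G(t+j\tau)|^2e^{v_1-jv_2}$. With $J=\|G(\cdot+j\tau)\|$, it follows that
\begin{equation}
 \Bigl|\int_\R\frac{fg}B\Bigr|\ge e^{-\|v_1\|_\infty}\cos(\|v_2\|_\infty)\,J^2.
 \label{eq:lower}
\end{equation}
Because $|\widehat G|$ is even, $J^2=\frac1{2\pi}\int|\widehat G|^2\cosh(2\tau\omega)\,d\omega\ge\|G\|^2$.

For an upper bound, let $B_0$ be a finite subproduct of $B$. Since $fg\in\mathcal H^1$, Cauchy's formula gives
\[
 \int_\R\frac{fg}{B_0}=2\pi j\sum_n\frac{f(z_n)g(z_n)}{B_0'(z_n)},
\]
where the sum runs over the zeros of $B_0$. As $|t_n-t_i|\ge|n-i|/2$,
\[
 |B_0'(z_n)|\ge\frac1{2\tau}\prod_{i\ge1}\Bigl(1+\frac{16\tau^2}{i^2}\Bigr)^{-1}=\frac{2\pi}{\sinh4\pi\tau}.
\]
Next, $|f(z_n)|=e^{-\pi\tau}|G(t_n)|$. The discs of radius $1/4$ about the $z_n$ are disjoint, so subharmonicity of $|g|^2$ gives
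\[
 \sum_n|g(z_n)|^2\le\frac8\pi\|g\|^2\le4e^{2\|v_1\|_\infty}J^2.
\]
Apply Cauchy--Schwarz, and let $B_0\to B$ using dominated convergence. The result is
\[
 \Bigl|\int_\R\frac{fg}B\Bigr|\le e^{3\pi\tau+\|v_1\|_\infty}\|G\|_\Lambda\,J.
\]
Comparison with \eqref{eq:lower} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
By Lemma~\ref{lem:reduce}(b), we may replace stability by the sampling property.

\emph{Sufficiency.} Assume $\int_0^\epsilon|Q|^2\le D^2\epsilon^2$ for all $\epsilon>0$. The derivative of $P_\tau*F$ has spectrum $QA_\tau$, where $A_\tau=b^{-1}e^{-\tau|\omega|}A\,\mathbf 1_{[-\pi,\pi]}$. We claim that
\begin{equation}
 \|P_\tau*F\|_{\mathrm{BMO}}\le CD\|A_\tau\|.
 \label{eq:bmo}
\end{equation}
Fix an interval $I$ of length $\ell$. Write $P_\tau*F=F_1+F_2$, where $\widehat F_2=(j\omega)^{-1}QA_\tau\mathbf 1_{|\omega|>1/\ell}$. Then
\[
 \|F_1'\|_\infty\le\frac1\pi\int_0^{1/\ell}|QA_\tau|\le\frac{D\|A_\tau\|}{\pi\ell},
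\]
so $F_1$ varies on $I$ by at most $D\|A_\tau\|/\pi$. For $k\ge1$ let $I_k=[k/\ell,(k+1)/\ell]$. By Cauchy--Schwarz,
\[
 d_k:=\int_{I_k}|\widehat F_2|\le\frac\ell k\cdot\frac{D(k+1)}\ell\,\|A_\tau\|_{L^2(I_k)},
\]
and hence $\sum_kd_k^2\le4D^2\|A_\tau\|^2$. The kernel $K_{1/\ell}$, centered at the midpoint of $I$, is at least $1/(8\ell)$ on $I$. Integrating $|F_2|^2$ against it gives
\[
 \frac1\ell\int_I|F_2|^2\le C\!\!\iint\limits_{|\omega-\omega'|\le1/\ell}\!\!|\widehat F_2(\omega)\widehat F_2(\omega')|\,d\omega\,d\omega'\le C\sum_kd_k^2.
\]
This proves \eqref{eq:bmo}.

As $\tau\to\infty$, we have $\|A_\tau\|\to0$. Lemma~\ref{lem:saw} also gives
\[
 \|P_\tau*\zeta\|_\infty\le\|P_\tau'\|_1\|w_1\|_\infty+\|P_\tau\|\,\|w_2\|\to0.
\]
So the left side of \eqref{eq:hs} tends to zero in BMO. For large $\tau$, the Fefferman--Stein decomposition meets the hypothesis of Lemma~\ref{lem:hs}, and $\Lambda$ is a sampling set.

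\emph{Necessity.} Suppose \eqref{eq:carleson} fails, and put $q(\epsilon)=\int_{\epsilon/2}^\epsilon|Q|^2\omega^{-2}d\omega$. If $q$ were bounded, summing over octaves would give \eqref{eq:carleson}. Since $Q$ is bounded, $q$ must be unbounded as $\epsilon\to0$.

Fix a small $\eta>0$ and set $\epsilon_0=1$. Choose $\epsilon_1,\epsilon_2,\dots$ successively so that
\[
 q(\epsilon_k)\ge2^k(k!)^2/\eta,\qquad k!\,\epsilon_k^2\le4^{-k}\epsilon_{k-1}^2.
\]
The intervals $(\epsilon_k/2,\epsilon_k)$ are disjoint. Define
\[
 m(\omega)=\sum_{k\ge1}\frac{k!}{q(\epsilon_k)}\,\frac{|Q(\omega)|^2}{\omega^2}\,\mathbf 1_{(\epsilon_k/2,\epsilon_k)}(\omega).
\]
Its $k$th term has mass $k!$, and $\|m\|_Q^2=\sum_k(k!)^2/q(\epsilon_k)\le\eta$. For small $\eta$, the input $y_m$ is admissible and Lemma~\ref{lem:product} applies.

Let $k$ be large and $R=1/\epsilon_k$. For $\xi\in[R,2R]$, the $k$th term alone gives
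\[
 \psi(\xi)\ge\pi(1-\cos\tfrac12)\,k!\ge k!/3.
\]
For $|\xi|\le R/\sqrt{k!}$, on the other hand,
\[
 \psi(\xi)\le2\pi\sum_{i<k}i!+\frac\pi2\sum_{i\ge k}i!\,\epsilon_i^2\xi^2=o(k!).
\]
Consider the entire function
\[
 G_k(z)=E(z)\sum_{t_n\in[R,2R]}\frac1{t_n-z}.
\]
It belongs to $\BL$, because $E$ is bounded on $\R+j$. The sum has between $(1-\gamma)R-1$ and $2R+1$ terms.

On $\Lambda_m$, $G_k$ equals $-E'(t_n)$ at the points of $[R,2R]$ and vanishes elsewhere. The function $E(z)/(z-t_n)$ is a limit of polynomials with real zeros, so its modulus does not decrease when $z$ moves vertically away from $\R$. Thus $|E'(t_n)|\le|E(t_n+j)|$, and \eqref{eq:product} gives
\[
 \|G_k\|_{\Lambda_m}^2\le CRe^{-2k!/3}.
\]
At $z=\xi+j$ with $|\xi|\le R/2$, every term of the sum has real part at least $1/(5R)$. Integrating over $|\xi|\le R/\sqrt{k!}$ gives
\[
 \|G_k\|^2\ge e^{-2\pi}\|G_k(\cdot+j)\|^2\ge C^{-1}R\,(k!)^{-1/2}e^{-o(k!)}.
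\]
Hence $\|G_k\|_{\Lambda_m}/\|G_k\|\to0$, and $\Lambda_m$ is not a sampling set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ramp}]
(i) The upper bound is the Montgomery--Vaughan inequality with $d=1/2$. For the lower bound we apply Lemma~\ref{lem:hs} with $\tau=\Gamma\ge1$.

On the band, $1=|\omega|/\pi+(1-|\omega|/\pi)$. Hence $u=y+K_\pi*\xin$ and $\|u\|_\infty\le c+\cin$. By \eqref{eq:samples}, $F=\theta+\tilde u/(\pi b)$. So \eqref{eq:hs} holds with
\[
 v_1=\frac2b\,P_\tau*u,\qquad v_2=2\pi P_\tau*\zeta,
\]
and $\|v_1\|_\infty\le2\Gamma$.

It remains to show that $|P_\tau*\zeta|$ stays below $1/4$. Since $\frac12\mp\zeta\ge0$ and $\phi'\le1+\gamma$,
\[
 \tfrac12\mp\zeta\ge\frac{(\frac12\mp\zeta)\phi'}{1+\gamma}=\frac{\frac12(1+F')\mp Z'}{1+\gamma}.
\]
Rearranging gives
\begin{equation}
 \pm\zeta\le\frac14-\frac1{1+\gamma}\Bigl(\frac{1-\gamma}4+\frac{F'}2\mp Z'\Bigr).
 \label{eq:quarter}
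\end{equation}
The last two terms become small after smoothing. A direct computation gives $\|P_\tau'\|_1=\|\partial_\tau P_\tau\|_1=2/(\pi\tau)$. Moreover,
\[
 P_\tau*F'=-\frac{(\partial_\tau P_\tau)*u}{\pi b},\qquad P_\tau*Z'=P_\tau'*(Z-\tfrac1{16}),
\]
and $|Z-\frac1{16}|\le\frac1{16}$. Using $\pi^{-2}+(8\pi)^{-1}<1/7$, we obtain
\begin{align*}
 \tfrac12|P_\tau*F'|+|P_\tau*Z'|&\le\frac{c+\cin}{\pi^2b\tau}+\frac1{8\pi\tau}\\
 &\le\frac{b+\cin}{7b\tau}=\frac{1-\gamma}7.
\end{align*}
Convolving \eqref{eq:quarter} with $P_\tau$ now gives
\[
 |P_\tau*\zeta|\le\frac14-\frac{3(1-\gamma)}{56}\le\frac14-\frac{1-\gamma}{20}.
\]
Therefore
\[
 \cos\|v_2\|_\infty\ge\sin\frac{\pi(1-\gamma)}{10}\ge\frac{1-\gamma}5\ge\frac1{5\Gamma}.
\]
The constant in Lemma~\ref{lem:hs} is at most $5\Gamma e^{(3\pi+4)\Gamma}\le e^{16\Gamma}$.

(ii) Let $\mathcal SG(t)=\sum_nG(t_n)\sin(\pi(t-t_n))/(\pi(t-t_n))$. This operator is self-adjoint on $\BL$, and $\langle\mathcal SG,G\rangle=\|G\|_\Lambda^2$. By \eqref{eq:frame}, its spectrum lies in $[e^{-32\Gamma},3]$. Each step of the iteration applies $\mathrm{Id}-\mathcal S/3$ to the error, which gives the stated rate.

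(iii) Put $G=\tilde u-\tilde u^*$, so that $\|G\|=\|u-u^*\|$. Because the offsets agree, $G=\pi b(\phi-\phi^*)$. Since $\phi(t_n)=n=\phi^*(t_n^*)$,
\[
 G(t_n)=\pi b\bigl(\phi^*(t_n^*)-\phi^*(t_n)\bigr).
\]
The slope of $\phi^*$ lies in $[1-\gamma,2]$, so
\[
 \pi(b-c)|t_n-t_n^*|\le|G(t_n)|\le2\pi b\,|t_n-t_n^*|.
\]
Together with \eqref{eq:frame}, this gives \eqref{eq:bilip}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:diff}]
Here $F=\theta+x/(\pi b)$, so $|t_n-n+\theta|\le\cin/(\pi b)$. The first claim is Kadec's theorem.

For the second, fix $s$ with $1/4<s<\cin/(\pi b)$ and $0<\epsilon<1$ with $s\epsilon/\pi<\gamma$. The function
\[
 m(\omega)=\frac{2s}{\pi\omega}\Bigl(1-\frac\omega\epsilon\Bigr)_+
\]
is a profile for the response $\mathbf 1_{[-\pi,\pi]}$, and $\int\omega m\,d\omega=s\epsilon/\pi$. Its phase is $t+\frac12+F_0(t)$, where $F_0(t)=-2s\int_0^tK_\epsilon$ satisfies $|F_0|\le s$. Also $\psi(\xi)=2s\log|\xi|+O(1)$ at infinity. Since $4s>1$, Lemma~\ref{lem:product} gives $E\in\BL$.

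Let $x_k(t)=\pi bF_0(t)\sin(t/k)/(t/k)$. For large $k$ we have $x_k\in\BL$, $\|x_k\|_\infty<\cin$ and $\|x_k'/\pi\|_\infty<c$. Let $\Lambda_k=\{t_n^{(k)}\}$ be its firing sequence with offset $1/2$. Then $|t_n^{(k)}-n|\le s+1$, and for each $n$, $t_n^{(k)}$ converges to the zero $t_n$ of $E$. Because $E,E'\in L^2$,
\[
 \sum_n\ \sup_{|t-n|\le s+1}|E(t)|^2<\infty.
\]
Dominated convergence gives $\|E\|_{\Lambda_k}\to0$, whereas $\|E\|>0$.
\end{proof}

\subsection{Multiple Generators}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
The functions $Q_i$ and $\sigma_{\min}$ are bounded, even and positive a.e.\ on the band, so they are responses. Since $|Y_i|\le Q_i|\mathbf A|$, the input $y_i$ has the form \eqref{eq:Q} with response $Q_i$. Under (a) and (b), Theorem~\ref{thm:main} shows that every $y_i$ is determined by its spikes. Then $\mathbf A=\mathbf M^{-1}\mathbf Y$.

For necessity, let $\mathbf e_i$ be the $i$th unit vector. Adding $\varepsilon j\omega\widehat G\,\mathbf M^{-1}\mathbf e_i$ to $\mathbf A$ adds $\varepsilon G'$ to $y_i$ and changes no other channel. This perturbation is square integrable whenever $\omega\widehat G/\sigma_{\min}\in L^2$.

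If $\rho_i<1$, start from the zero signal. Take $G$ from the proof of Theorem~\ref{thm:main}(ii), applied to the response $\sigma_{\min}$.

Finally, let $\rho_i=1$, let $Q_i$ fail \eqref{eq:test}, and let $\sigma_{\min}\ge\alpha|\omega|$. Then $Q_i\ge\sigma_{\min}$ satisfies (R1). Take $y_m$ and $G=E$ from the proof of Theorem~\ref{thm:main}(iv), and start from
\[
 \mathbf A=\mathbf M^{\mathsf H}\mathbf e_i\,Y_m/Q_i^2.
\]
This gives $y_i=y_m$ and $|\mathbf A|=|Y_m|/Q_i$. When $\|m\|_{Q_i}$ is small, all channel inputs are bounded strictly below $c$.

In both cases, for small $\varepsilon$ the perturbed signal is admissible and shares the firing sequences of the original one.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:riesz}]
By \eqref{eq:riesz} each $H_i$ is bounded. The mixer is bounded too, so its outputs lie in $L^2$. Since each $A_l$ is $2\pi$-periodic, their low-pass parts satisfy $\mathbf U=\mathbf R\mathbf A$ on the band, where
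\[
 \mathbf R(\omega)=\sum_k2^{-|k|}\,\overline{\mathbf h_k(\omega)}\,\mathbf h_k(\omega)^{\mathsf T}\preceq\beta_0\mathbf I.
\]
The summands are positive semidefinite and the weights are positive. So $\mathbf R(\omega)$ has the same kernel as $\mathbf M_{HH}(\omega)$ and is invertible a.e. The matrix in \eqref{eq:M} is $\mathbf M=|\omega|\mathbf R/\pi$. Hence $Q_i\le\beta_0|\omega|/\pi$, the function $V$ is bounded in every channel, and Theorem~\ref{thm:multi} gives perfect recovery.

Under the continuity assumptions, \eqref{eq:riesz} holds at every $\omega$. The series for $\mathbf R$ converges uniformly, so $\mathbf R$ is continuous and positive definite on the compact band. Thus $\mathbf R\succeq\sigma\mathbf I$ for some $\sigma>0$. Parseval's identity gives
\[
 \sum_l\|a_l-a_l^*\|^2\le\sigma^{-2}\sum_i\|u_i-u_i^*\|^2,
\]
and the right inequality of \eqref{eq:bilip} in each channel completes the proof.
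\end{proof}

\end{document}
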